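# Convex Risk Minimization with Reduced Measures and Polylogarithmically Many Full Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory sampling minimizes an empirical risk over $N$ data points in $n$ parameters by alternating between full gradients and steps on a small reweighted subset of the data. Its known guarantee needs $O(1/\varepsilon)$ full gradients for accuracy $\varepsilon$. We show that, for the same class of losses, the work of polylogarithmically many full gradients is enough. The remaining access to the data is through a control statistic, which reads one number from a data point at a time. Up to logarithmic factors, it reads each point $n^{3/4}$ times on average, for every $N\ge n$. Reduced measures with about $n$ atoms lower this to $\sqrt n$, at an additive cost polynomial in $n$. Both counts are below the $n$ full passes of cutting-plane methods. The number of gradients is optimal up to logarithmic factors among methods that read $o(Nn)$ further numbers.

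## 1 Introduction

Given data $z_1,\dots,z_N$ and a loss $L_\theta$, write $L_i(\theta)=L_\theta(z_i)$ and consider
$$
\min_{\theta\in\mathbb R^n}L(\theta),\qquad L(\theta)=\frac1N\sum_{i=1}^NL_i(\theta).
$$
Throughout, $N\ge n$, each $L_i$ is convex and differentiable, and $\nabla L$ is $c$-Lipschitz. A minimizer $\theta^\star$ lies within distance $R$ of a starting point $\theta_0$. The bounds $c$ and $R$ are known. We seek $\hat\theta$ with $L(\hat\theta)-L(\theta^\star)\le\varepsilon$, where $\kappa:=cR^2/\varepsilon\ge1$.

For large $N$, full gradients are expensive. Carathéodory Gradient Descent (CaGD), due to Cosentino, Oberhauser and Abate [1], replaces the data by a measure on $n+1$ atoms until a control statistic asks for a new one. Their Theorem 4 states that, with step size $\gamma\le1/c$,
$$
L(\hat\theta_j)-L(\theta^\star)\le\frac{J\,|\theta_0-\theta^\star|^2}{2\gamma j},\tag{1}
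$$
where $J$ bounds the number of steps made with one reduced measure. The factor $J$ cancels the benefit of those steps, so the guaranteed cost remains $O(\kappa)$ full gradients.

We count two kinds of access to the data. A *gradient query* returns one vector $\nabla L_i(\theta)$. A *scalar query* returns one number, either $L_i(\theta)$ or a directional derivative $v\cdot\nabla L_i(\theta)$. The usual first-order oracle answers both, so the sum of the two counts bounds the usual oracle complexity.

### 1.1 Related Literature

If every $\nabla L_i$ is $c$-Lipschitz, accelerated variance reduction needs $N+\sqrt{N\kappa}$ gradient queries, up to logarithms [2, 3]. This is optimal when the dimension is unrestricted [4]. Cutting-plane methods remove the polynomial dependence on $\kappa$, but use about $n$ full gradients per digit of accuracy [5, 6]. Better bounds are known under further structure. Examples are Lipschitz Hessians [7, 8], linear programs [9], losses depending on few coordinates [10], and generalized linear losses with growth conditions [11].

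We build on several earlier ideas.

- One epigraph variable for each part of a sum is the multicut formulation of [12].
- Bubeck, Klartag, Lee, Li and Sellke [13] bound the movement of the Steiner point by the loss of mean width. This was recently applied to convex optimization in a fixed geometry [14, 15]. Lemma 1 is a local form of their estimate.
- Space dilation is due to Shor [16], and reweighting of violated constraints to Clarkson [17].
- Our use of random probes together with an averaged iterate is related to parallel smoothing [18] and ball-oracle acceleration [19].
- Our reduced measures combine control variates [20] with sensitivity sampling [21].

### 1.2 Contribution

For a failure probability $\delta\in(0,1)$, put
$$
\Lambda=\log(6n\kappa),\qquad\lambda=\lceil C\log(2N\Lambda/\delta)\rceil,
$$
where $C$ is a sufficiently large absolute constant. The notation $\tilde O$ hides fixed powers of $\lambda$.

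We reach accuracy $\varepsilon$ in $j=\tilde O(n\Lambda^2)$ steps. Thus (1) is replaced by
$$
L(\hat\theta_j)-L(\theta^\star)\le6ncR^2\exp\Big(-\sqrt{j/\tilde O(n)}\Big).
$$
Each step takes the gradient of a block of about $N/n$ points. The total costs compare as follows, with all logarithmic factors omitted.

| Method | Gradient queries | Scalar queries |
|---|---|---|
| CaGD [1] | $N\kappa$ | – |
| Accelerated variance reduction [2, 3] | $N+\sqrt{N\kappa}$ | – |
| Cutting planes [5, 6] | $Nn$ | $Nn$ |
| Theorem 5 | $N$ | $Nn^{3/4}$ |
| Theorem 9 | $N+\operatorname{poly}(n)$ | $N\sqrt n+\operatorname{poly}(n)$ |

Two techniques give these bounds. (i) A Steiner-point method with dilations preserves every safety margin certified earlier, and credits each cut in proportion to its depth. (ii) Reduced measures supply curved cuts, which allow the control statistic to certify much larger margins.

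### 1.3 Outline

Section 2 states a localization problem and proves the geometric estimates. Section 3 gives the algorithm, its analysis for a general control statistic, and the $n^{3/4}$ bound. Section 4 introduces reduced measures, and proves the $\sqrt n$ bound and a lower bound.

## 2 The Localization Problem

### 2.1 Blocks and levels

Rescale so that $\theta_0=0$ and $c=R=1$, and put $\epsilon=1/(3\kappa)$. Split the data into $n$ blocks $I_1,\dots,I_n$ of size at most $2N/n$. Compute all losses and gradients at $0$, and define
$$
f_k(\theta)=\frac1N\sum_{i\in I_k}\big[L_i(\theta)-L_i(0)-\nabla L_i(0)\cdot\theta\big].
$$
Both $f_k$ and $|\theta|^2/2-f_k$ are convex, so $\nabla f_k$ is $1$-Lipschitz. Also $f_k\ge0$ and $\sum_kf_k\le|\theta|^2/2$.

For $x=(\theta,t)\in\mathbb R^d$, where $d=2n$, set
$$
K_k=\{x:t_k\ge f_k(\theta)\},\qquad o(x)=\nabla L(0)\cdot\theta+\sum_kt_k .
$$
On $\bigcap_kK_k$ we have $o(x)\ge L(\theta)-L(0)$. The minimum of $o$ there is $o^\star=L(\theta^\star)-L(0)\in[-\frac12,0]$.

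A *trial at level* $\ell$ succeeds if it returns $\theta$ with $L(\theta)-L(0)\le\ell+\epsilon$. This can be verified with $N$ scalar queries. It suffices to design a trial that succeeds whenever
$$
\ell\ge o^\star+\epsilon .\tag{2}
$$
Indeed, bisect $[-1,0]$, declaring a trial unsuccessful if it breaks down or exceeds the resource bounds proved under (2). The lower endpoint stays below $o^\star+\epsilon$. We always hold a point with $L(\theta)-L(0)$ at most the upper endpoint plus $\epsilon$. After $O(\Lambda)$ trials its error is at most $3\epsilon=1/\kappa$.

From now on assume (2). Let $B$ be the closed unit ball, and put
$$
x^\circ=\Big(\theta^\star,\big(f_k(\theta^\star)+\tfrac{\epsilon}{2n}\big)_k\Big),\qquad r=\frac{\epsilon}{6n},\qquad Q=\operatorname{conv}\{x^\circ\pm re_l:l\le d\}.
$$
A move of length $r$ from $x^\circ$ changes $t_k-f_k$ by at most $3r$, and changes $o$ by at most $\sqrt{n+1}\,r\le\epsilon/2$. Hence $Q$ lies in every $K_k$ and in
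$$
P_0=2B\cap\{o\le\ell\}.
$$
Moreover, $Q$ contains a ball of diameter $2r/\sqrt d\ge e^{-2\Lambda}$. The set $Q$ is used only in the analysis.

Separating a point from $K_k$ takes the gradient of one block. The classical centre-of-gravity method [5], applied to this formulation, therefore already uses only $O(N\Lambda)$ gradient queries. However, it spends $O(Nn\Lambda)$ scalar queries searching for violated blocks, so its total cost is no better than before. Our task is to shorten that search.

### 2.2 The Steiner point

Let $P$ be a nonempty compact convex set with support function $h_P$. Let $\xi,\zeta$ be independent standard Gaussian vectors. Define
$$
w(P)=\mathbb Eh_P(\xi),\qquad s_P=\mathbb E\nabla h_P(\xi),\qquad S_P(\zeta)=\mathbb E_\xi\nabla h_P(\zeta+\xi),\qquad H_P=\mathbb E[\nabla h_P(\xi)\xi^\top].
$$
Here $w(P)$ is the Gaussian width and $s_P$ is the Steiner point. We have $S_P(\zeta)\in P$, and $\mathbb ES_P=s_P$ by homogeneity. Comparison with a segment gives $\operatorname{diam}P\le\sqrt{2\pi}\,w(P)$. Gaussian integration by parts gives
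$$
s_P=\mathbb E[\xi h_P(\xi)],\qquad S_P(\zeta)=\mathbb E_\xi[\xi h_P(\zeta+\xi)],\qquad H_P=\mathbb E[(\xi\xi^\top-I)h_P(\xi)].\tag{3}
$$

In the lemmas below we assume
$$
\operatorname{diam}P\le D:=125\lambda^2n\Lambda .
$$
By the choice of $C$, $D\le e^\lambda$. For a standard normal $g$ and any square-integrable $Y$, splitting at $|g|=\lambda$ gives
$$
|\mathbb E[gY]|\le\lambda\,\mathbb E|Y|+e^{-\lambda^2/5}\|Y\|_2 .\tag{4}
$$

**Lemma 1.** If $P'\subseteq P$ is nonempty, compact and convex, then
$$
\mathbb E|S_P(\zeta)-S_{P'}(\zeta)|\le2\lambda\big(w(P)-w(P')\big)+e^{-\lambda}.
$$

*Proof.* The function $\phi=h_P-h_{P'}$ satisfies $0\le\phi(u)\le D|u|$. For fixed $\zeta$, (3) gives a unit vector $v$ with
$$
|S_P(\zeta)-S_{P'}(\zeta)|=\mathbb E_\xi[(v\cdot\xi)\,\phi(\zeta+\xi)].
$$
Apply (4) and average over $\zeta$. We have $\mathbb E\phi(\zeta+\xi)=\sqrt2\,(w(P)-w(P'))$, and the remainder is at most $e^{-\lambda^2/5}D\sqrt{2d}\le e^{-\lambda}$. ∎

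The *dilation* along a unit vector $v$ is the map $I+\lambda^{-2}vv^\top$.

**Lemma 2.** If $v^\top H_Pv\le14\lambda$, dilation along $v$ increases $w(P)$ by at most $40/\lambda$.

*Proof.* Let $\xi^\perp$ be the part of $\xi$ orthogonal to $v$, and put $\varphi(t)=\mathbb Eh_P(tv+\xi^\perp)$. This function is convex, and the measure $d\varphi'$ has mass at most $D$. Stretching $P$ by a factor $u$ along $v$ gives width $\mathbb E\varphi(ug)$. With $\mathsf n$ the standard normal density,
$$
\frac{d}{du}\mathbb E\varphi(ug)=\int\mathsf n(t/u)\,d\varphi'(t).
$$
At $u=1$ this equals $v^\top H_Pv$. For $1\le u\le1+\lambda^{-2}$ and $|t|\le\lambda$, we have $\mathsf n(t/u)\le e\,\mathsf n(t)$. The remaining $t$ contribute at most $De^{-\lambda^2/3}\le1$. So the increase is at most $\lambda^{-2}(14e\lambda+1)\le40/\lambda$. ∎

Call $P$ *spread* if $H_P\succeq12\lambda I$.

**Lemma 3.** Let $P$ be spread, let $v$ be a unit vector, and put $Y=v\cdot(S_P(\zeta)-s_P)$.

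(i) $\mathbb E|Y|\ge8$.

(ii) Let $|\hat s-s_P|\le1$ and $A\ge0$. If a nonempty compact convex $P'\subseteq P$ lies in $\{x:v\cdot(x-\hat s)\le1-A\}$, then
$$
w(P)-w(P')\ge\frac{1+A}{8\lambda}.
$$

*Proof.* By the symmetry between $\zeta$ and $\xi$, and by homogeneity,
$$
\mathbb E[(v\cdot\zeta)Y]=v^\top H_Pv/\sqrt2\ge8.4\lambda .
$$
Since $|Y|\le D$, inequality (4) gives (i).

For (ii), note that $v\cdot(S_{P'}-s_P)\le2-A$. As $\mathbb EY=0$ and $\mathbb EY_+\ge4$,
$$
\mathbb E|S_P-S_{P'}|\ge\mathbb E(Y-2+A)_+\ge\max\{2,A-2\}\ge\tfrac25(1+A).
$$
The left side is at least $2$, so Lemma 1 bounds it by $3\lambda(w(P)-w(P'))$. ∎

## 3 Steiner Block Descent (SBD)

The algorithm keeps a set $P\supseteq Q$ and a point $x$ lying in every $K_k$. It moves $x$ slowly towards an estimate $\hat s$ of the Steiner point. Each dilation is a change of coordinates, applied to $P$, $Q$, $x$, the sets $K_k$ and the objective. Norms, balls and Gaussians always refer to the current coordinates.

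**A control statistic.** A *control of radius* $\rho\in(0,1]$ receives a spread set $P\supseteq Q$ and the point $\hat s$, and makes a random draw. Given the draw, every block has a verdict, *accept* or *reject*, computable with $\tilde O(N/n)$ scalar queries. Except with probability $O(Ne^{-\lambda})$, the following must hold.

- **(C1)** Every accepted block satisfies $\hat s+\rho B\subseteq K_k$.
- **(C2)** For whichever rejected block we pick, one gradient of that block yields a compact convex $P'$ with $Q\subseteq P'\subseteq P$ and $w(P)-w(P')\ge\lambda^{-4}$.

**SBD in brief.** A number $\sigma_k$ records how far $x$ is known to be from the boundary of $K_k$. Blocks with small $\sigma_k$ are tested often. If one of the other blocks obstructs a short move of $x$, it must cut far beyond $\hat s$. By Lemma 3 this can happen only rarely.

**Algorithm 1 (one trial).** Put $\beta=\frac12\sqrt{\rho/n}$ and $\alpha=\beta/(2\lambda)$. Start with $P=P_0$, with $x=(0,(2,\dots,2))$, and with all $\sigma_k=1$. Repeat the following until $\lceil2\Lambda/\alpha\rceil$ advances have been made.

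1. *Dilate.* Compute a symmetric $\hat H$ with $\|\hat H-H_P\|\le1$. If it has an eigenvalue below $13\lambda$, dilate along a corresponding eigenvector and repeat this line. Otherwise compute $\hat s$ with $|\hat s-s_P|\le1$ and $o(\hat s)\le\ell$, and make the control's draw.
2. *Screen.* Sample $\lceil16\lambda/\beta\rceil$ blocks independently, with probabilities proportional to $\sigma_k^{-\lambda}$. If one is rejected, replace $P$ by the set from (C2) and return to line 1.
3. *Look ahead.* Put $y=(1-\beta)x+\beta\hat s$ and test $y\in K_k$ for every $k$. If some test fails, intersect $P$ with the linearization at $y$ of that constraint and return to line 1.
4. *Advance.* Compute all verdicts. Set $x\leftarrow(1-\alpha)x+\alpha\hat s$ and
$$
\sigma_k\leftarrow\begin{cases}(1-\alpha)\sigma_k+\alpha&\text{if $k$ is accepted},\\(1-\alpha/\beta)\sigma_k&\text{if $k$ is rejected}.\end{cases}
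$$

Return the $\theta$-part of $x$. We call each cut in line 2 or line 3 a *step*. A step uses one block gradient.

### 3.1 Convergence and convergence rate

**Theorem 4.** Given a control of radius $\rho$ with $1/\rho=\tilde O(n)$, bisection with Algorithm 1 finds an $\varepsilon$-minimizer with probability at least $1-\delta$. It makes $\tilde O(n\Lambda^2)$ steps. Apart from any queries needed to compute $\hat H$, $\hat s$ and the draws, it uses
$$
\tilde O(N\Lambda^2)\ \text{gradient queries}\qquad\text{and}\qquad\tilde O\big(N\Lambda^2\sqrt{n/\rho}\big)\ \text{scalar queries}.
$$

*Proof.* Consider a trial satisfying (2). If the rejected blocks carry more than a fraction $\beta/16$ of the sampling weight, screening misses them with probability at most $e^{-\lambda}$. We argue on the event that this never happens and that (C1) and (C2) always hold. Then $Q\subseteq P$ throughout.

*Width.* After $T$ dilations, Lemma 2 gives $w(P)\le2\sqrt d+40T/\lambda$. For $T\le T_0:=\lceil\lambda^3n\Lambda\rceil$ this is at most $41\lambda^2n\Lambda$. So $\operatorname{diam}P\le D$, which justifies the use of the lemmas by induction.

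Suppose $T$ reaches $T_0$. The product of the dilations has determinant $(1+\lambda^{-2})^{T_0}$, so it stretches some direction by at least $e^{\lambda\Lambda/4}$. Then
$$
\operatorname{diam}Q\ge e^{(\lambda/4-2)\Lambda}>D,
$$
a contradiction. Thus $T<T_0$, and all cuts together remove at most $D$ of width. In particular, line 2 makes at most $\lambda^4D$ cuts.

*Margins.* We claim that
$$
x+\sigma_k\rho B\subseteq K_k\quad\text{for all }k.\tag{5}
$$
This holds initially. A dilation preserves it, because the image of $B$ contains $B$. At an advance, (5) follows for accepted blocks from (C1) and convexity. For rejected blocks, write the new point as $(1-\alpha/\beta)x+(\alpha/\beta)y$ and use $y\in K_k$.

Next let $\Sigma=\sum_k\sigma_k^{-\lambda}$, and note that $\sigma_k\le1$ always. At an advance:

- the term of a rejected block is multiplied by $(1-\frac1{2\lambda})^{-\lambda}\le2$;
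- the term of an accepted block with $\sigma_k\le\frac12$ is multiplied by at most $(1+\alpha)^{-\lambda}\le1-\beta/4$;
- the other terms do not increase, and their sum is at most $n2^\lambda$.

Rejected blocks contribute at most $\beta\Sigma/16$ to $\Sigma$. Therefore
$$
\Sigma_{\rm new}\le\Sigma+\frac\beta{16}\Sigma-\frac\beta4\Big(\Sigma-\frac\beta{16}\Sigma-n2^\lambda\Big)\le\Big(1-\frac\beta8\Big)\Sigma+\frac\beta4n2^\lambda .
$$
By induction $\Sigma\le2n2^\lambda\le4^\lambda$. Hence every $\sigma_k$ stays at least $\frac14$.

*Cuts in line 3.* Such a cut lies in a halfspace $\{x':v\cdot x'\le v\cdot y\}$ containing $K_k$, with $|v|=1$. By (5), $v\cdot(y-x)\ge\rho/4$. Thus
$$
v\cdot(\hat s-y)=\frac{1-\beta}\beta\,v\cdot(y-x)\ge\frac\rho{8\beta}.
$$
By Lemma 3 the cut removes at least $\rho/(64\lambda\beta)$ of width. The number of these cuts is therefore at most $64\lambda D\beta/\rho=\tilde O(\Lambda/\beta)$.

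*Accuracy.* Initially $o(x)-\ell\le2n+1$. Since $o(\hat s)\le\ell$, each advance multiplies this upper bound by $1-\alpha$. At the end it is at most $(2n+1)e^{-2\Lambda}\le\epsilon$. By (5) the final point lies in every $K_k$, so the trial succeeds.

*Cost.* There are $\tilde O(\Lambda/\beta)$ advances, and $1/\beta=\tilde O(n)$. So the trial has $\tilde O(n\Lambda)$ iterations. Its steps use $\tilde O(N\Lambda)$ gradient queries. Screening uses
$$
\tilde O\big(n\Lambda\cdot\beta^{-1}\cdot N/n\big)=\tilde O(N\Lambda/\beta)
$$
scalar queries. Lines 3 and 4 are reached $\tilde O(\Lambda/\beta)$ times, and cost $\tilde O(N)$ scalar queries each time. Multiplying by the $O(\Lambda)$ trials gives the stated bounds.

These counts hold up to the first exceptional event. A union bound shows that such an event occurs with probability $\tilde O(Nn\Lambda^2)e^{-\lambda}\le\delta$. ∎

### 3.2 A first control: loss values on a sphere

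**Theorem 5.** For every $N\ge n$, an $\varepsilon$-minimizer can be found with probability at least $1-\delta$ using $\tilde O(N\Lambda^2)$ gradient queries and $\tilde O(Nn^{3/4}\Lambda^2)$ loss values, and no other access to the data.

*Proof.* Draw $\lambda^2$ independent uniform unit vectors $u_l$. Accept block $k$ if all the points $\hat s+u_l$ lie in $K_k$. We show that this is a control of radius $\rho=1/(2\sqrt d)$.

If $\hat s+\rho B\not\subseteq K_k$, there is a unit vector $v$ with $v\cdot(x-\hat s)<\rho$ on $K_k$. A uniform unit vector satisfies $\mathbb E(v\cdot u)^2=1/d$ and $\mathbb E(v\cdot u)^4\le3/d^2$. The Paley–Zygmund inequality and symmetry give $\Pr[v\cdot u\ge\rho]\ge3/32$. So the block is accepted with probability at most $e^{-\lambda}$, which proves (C1).

If $\hat s+u_l\notin K_k$, cut with the linearization of the constraint at that point. Lemma 3 with $A=0$ gives (C2).

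The set $P$ is always an ellipsoid intersected with known halfspaces, so computing $\hat H$ and $\hat s$ takes no queries. Apply Theorem 4. ∎

## 4 Steiner Block Descent with Reduced Measures

The preceding control tests points at distance $1$ but certifies only a radius of order $n^{-1/2}$. Testing more distant points does not help by itself: when $K_k$ is curved, a tangent at a distant point may remove almost no width. We therefore cut with a curved constraint, built from a few atoms of the block.

### 4.1 From spheres to probes

Put
$$
p=\frac1{256\lambda^2},\qquad\vartheta=\frac p{64}.
$$
Choose $l$ uniformly from $\{0,\dots,\lfloor\log_2D\rfloor\}$. Let $U^\circ$ be the average of $2^l$ independent copies of $S_P(\zeta)-s_P$. A *probe* is a random vector $U$ that can be coupled with $U^\circ$ so that $\mathbb E|U-U^\circ|\le\vartheta$. In this section we also require $|\hat s-s_P|\le\vartheta/2$. Lemma 8 shows how to meet these tolerances.

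**Lemma 6.** If $P$ is spread, then $\Pr[v\cdot U\ge1]\ge p$ for every unit vector $v$.

*Proof.* Let $Y$ be as in Lemma 3, and put $\mu=\mathbb E|Y|\ge8$. Since $\mathbb EY_+=\mu/2$,
$$
\int_{\mu/4}^D\Pr[Y\ge t]\,dt\ge\frac\mu4,\qquad\text{while}\qquad\int_{\mu/4}^D\frac{dt}t\le\lambda .
$$
So for some $t\in[\mu/4,D]$ the probability $\pi=\Pr[Y\ge t]$ is at least $\mu/(4\lambda t)$. Markov's inequality gives $\pi\le\mu/(2t)$.

If $t<4\mu$, a single copy of $Y$ is at least $2$ with probability at least $1/(16\lambda)$.

Otherwise choose a power of two $q$ with $t/(8\mu)<q\le t/(4\mu)$. Then $1/(32\lambda)\le q\pi\le1/8$. Take $q$ copies of $Y$. Consider the event that a specified copy is at least $t$, all others are below $t$, and the negative parts of the others sum to at most $2q\mu$. By independence and Markov's inequality, its probability is at least $\pi(1-\frac18-\frac14)\ge\pi/2$. These $q$ events are disjoint, and on each the average is at least $t/(2q)\ge2$. Their union has probability at least $1/(64\lambda)$.

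There are at most $2\lambda$ choices of $l$. In both cases, therefore, $\Pr[v\cdot U^\circ\ge2]\ge2p$. Finally, $\Pr[|U-U^\circ|>1]\le\vartheta\le p$. ∎

### 4.2 The reduced measure

Fix a block $k$. For $i\in I_k$, regard $L_i/N$ as a function of $x$, and let $r_i(u)$ be its value at $\hat s+u$ minus its linearization at $\hat s$. Then $r_i$ is convex and nonnegative, with $r_i(0)=0$. The condition $\hat s+u\in K_k$ reads
$$
\sum_{i\in I_k}r_i(u)\le\Delta+a\cdot u,\tag{6}
$$
where $\Delta$ and $a\ne0$ are the value and the gradient of $t_k-f_k$ at $\hat s$. For a given $u$, all terms of (6) take $O(|I_k|)$ scalar queries.

The control draws $q=\lambda^4$ independent standard Gaussians $\xi_l$ and $q$ independent probes $U_l$. Let $b_i$ be the $\lceil pq/2\rceil$-th largest of the numbers $r_i(\vartheta U_l)$, and put $b=\sum_{i\in I_k}b_i$. There are three cases.

1. If $\max_l|a\cdot\xi_l|>\lambda\Delta$, reject. The cut is $\Delta+a\cdot u\ge0$.
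2. Otherwise, if $b\le\Delta$, accept.
3. Otherwise reject, with the cut (7) below.

In case 3, give atom $i$ the probability $\nu_i=b_i/b$. For $b_i>0$ define the gauge
$$
\gamma_i(u)=\inf\{t>0:r_i(u/t)\le b_i\}.
$$
When a cut is required, draw $m=\lceil2\lambda D/\vartheta\rceil=\tilde O(n\Lambda)$ atoms independently from $\nu$. Their empirical measure $\hat\nu$ is the *reduced measure*. Compute $a$ with one block gradient, and cut with the convex constraint
$$
\mathbb E_{i\sim\hat\nu}\,\gamma_i(u)\le4+\frac{2(\Delta+a\cdot u)}b .\tag{7}
$$
Unlike [1], we obtain $\hat\nu$ by sampling. Exact recombination is unavailable, because the statistics to be preserved are evaluated at the unknown vertices of $Q$.

**Lemma 7.** This is a control of radius $\vartheta/2$. Outside its exceptional event, $Q$ satisfies (7) with slack at least $1$.

*Proof.* Except with probability $O(Ne^{-\lambda})$, every block satisfies
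$$
|a|\le\max_l|a\cdot\xi_l|\le\lambda|a|,\tag{8}
$$
and every atom satisfies, for a fresh probe $U$,
$$
\Pr[r_i(\vartheta U)>b_i]<p,\qquad\Pr[r_i(\vartheta U)\ge b_i]\ge p/4 .\tag{9}
$$
Here (8) follows from Gaussian tail bounds. For (9), represent the samples by their quantile function. It then suffices that the $\lceil pq/2\rceil$-th smallest of $q$ uniform variables lies in $(p/4,p)$. This follows from Chernoff's bound, since $pq=\lambda^2/256$.

We first show that
$$
r_i\le b_i\quad\text{on }\vartheta B.\tag{10}
$$
Suppose $r_i(u)>b_i$ with $|u|\le\vartheta$, and let $v$ be the direction of $\nabla r_i(u)\ne0$. By convexity, $r_i>b_i$ on $\{u':v\cdot u'\ge\vartheta\}$. Lemma 6 then contradicts the first part of (9).

*Case 1.* By (8), $|a|>\Delta$. The cut contains $K_k$, and Lemma 3 applies with $v=-a/|a|$ and $A=0$.

In the other two cases, (8) gives $0<|a|\le\lambda\Delta$.

*Case 2.* For $|u|\le\vartheta/2$, convexity and (10) give $\sum_ir_i(u)\le b/2\le\Delta/2$. Also $|a\cdot u|\le\Delta/2$. So (6) holds, which proves (C1).

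*Case 3: the cut keeps $Q$.* By (10), $\gamma_i$ is $1/\vartheta$-Lipschitz. By convexity, $r_i\ge b_i(\gamma_i-1)$. If $\hat s+u$ is a vertex of $Q$, then (6) gives
$$
\mathbb E_\nu\gamma_i(u)\le1+(\Delta+a\cdot u)/b .
$$
Moreover $0\le\gamma_i(u)\le M:=2D/\vartheta$. Using $e^t\le1+2t$ on $[0,1]$ and the exponential Markov inequality,
$$
\Pr\big[\mathbb E_{\hat\nu}\gamma_i(u)>2\mathbb E_\nu\gamma_i(u)+1\big]\le e^{-m/M}\le e^{-\lambda}.
$$
Take a union bound over the $4n$ vertices. They all satisfy (7) with slack $1$, and by convexity so does $Q$.

*Case 3: the cut removes width.* If $r_i(\vartheta U)\ge b_i>0$, then $\gamma_i(U)\ge1/\vartheta$. So (9) gives, for every atom of $\hat\nu$,
$$
\mathbb E_U\gamma_i(U)\ge\frac p{4\vartheta}=16 .
$$
Let $P'$ be the set after the cut, and suppose that $\mathbb E|S_P-S_{P'}|\le\vartheta$. Average the points $S_{P'}(\zeta)$ using the same $l$ and the same Gaussians as in $U^\circ$, and call the result $\hat s+U'$. This point lies in $P'$, and
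$$
\mathbb E|U'-U|\le3\vartheta,\qquad|\mathbb EU'|\le2\vartheta .
$$
Insert $U'$ into (7) and take expectations. The Lipschitz bound on $\gamma_i$, together with $b>\Delta$, gives
$$
16-3\le4+\frac{2(\Delta+2\vartheta\lambda\Delta)}b\le8,
$$
which is false. Hence $\mathbb E|S_P-S_{P'}|>\vartheta$. By Lemma 1 the width drops by at least $(\vartheta-e^{-\lambda})/(2\lambda)\ge\lambda^{-4}$. ∎

The set $P$ now depends on the losses of the selected atoms, so working with it costs queries.

**Lemma 8.** The quantities $\hat H$ and $\hat s$, and a probe, can be computed with $\operatorname{poly}(n,\Lambda,\lambda)$ queries, all on atoms of the reduced measures. The failure probability is at most $e^{-\lambda}$.

*Proof.* By the step count in Theorem 4, there are polynomially many constraints (7), each with $m$ atoms. We build an approximate separation oracle for $P$.

Fix $u$ and a tolerance $\eta\in(0,1)$. Bisection along the ray through $u$ either shows $\gamma_i(u)\le\eta$, or finds $t>0$ with $\gamma_i(u)-\eta\le t<\gamma_i(u)$. In the first case use the minorant $0$ of $\gamma_i$. In the second, let $g=\nabla r_i(u/t)$. Then $g\cdot u>0$ and $\{r_i\le b_i\}\subseteq\{u':g\cdot u'\le g\cdot u/t\}$. So
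$$
u'\mapsto t\,\frac{g\cdot u'}{g\cdot u}
$$
is a linear minorant of $\gamma_i$, and it is within $\eta$ of $\gamma_i$ at $u$.

Thus we can either separate a given point from $P$, or certify that it satisfies the explicit constraints and violates each constraint (7) by at most $\eta$. In the latter case, moving a fraction $\eta$ of the way to $x^\circ$ puts it in $P$, by the slack in Lemma 7.

We use the following standard consequence of the ellipsoid method [22]. Suppose a convex body in $\mathbb R^d$ lies in a known ball of radius $R'$, contains some ball of radius $r'$, and has such a weak separation oracle. Then a unit linear functional can be maximized over it to accuracy $\eta'$, at a point within $\eta'$ of the body. The number of oracle calls, and the number of digits of tolerance, are polynomial in $d$, $\log(R'/r')$ and $\log(R'/\eta')$.

In the original coordinates, $Q\subseteq P\subseteq2B$. The change to current coordinates is expanding and has norm at most $De^{2\Lambda}$. So $h_P$ can be evaluated to any inverse-polynomial accuracy with polynomially many queries.

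Translate by a point within distance $1$ of $P$, so that $|h_P(u)|\le(D+1)|u|$. The integrands in (3) then have second moments polynomial in $d$ and $D$. Medians of sample means give $\hat H$ and $\hat s$ with the required accuracy and confidence. Projecting $\hat s$ onto $\{o\le\ell\}$ does not increase its error. Sample means estimate each $S_P(\zeta)$ with expected error at most $\vartheta/2$. Averaging $2^l\le D$ such estimates and subtracting $\hat s$ gives a probe. ∎

### 4.3 Convergence rate and a lower bound

**Theorem 9.** With probability at least $1-\delta$, SBD with reduced measures finds an $\varepsilon$-minimizer in $\tilde O(n\Lambda^2)$ steps. Each reduced measure has $\tilde O(n\Lambda)$ atoms. The method uses
$$
\tilde O(N\Lambda^2)\ \text{gradient queries}\qquad\text{and}\qquad\tilde O(N\sqrt n\,\Lambda^2)\ \text{scalar queries},
$$
together with $\operatorname{poly}(n,\Lambda,\lambda)$ queries on atoms of the reduced measures.

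*Proof.* Apply Theorem 4 to the control of Lemma 7, for which $1/\rho=O(\lambda^2)$. Lemma 8 is invoked $\tilde O(n\Lambda^2)$ times. Its failure probabilities are absorbed in the same union bound. ∎

**Theorem 10.** Let $c=1$, $R=5$ and $\theta_0=0$. Suppose a randomized algorithm makes at most $T_g$ gradient queries and $T_s$ scalar queries, with $nT_g+T_s\le Nn/2$. Then on some admissible instance its error is at least $1/8$ with probability at least $1/25$.

*Proof.* Take $L_i(\theta)=|\theta|^2/2-z_i\cdot\theta$, with independent $z_i\sim\mathcal N(0,\frac NnI)$. The minimizer is the mean $\bar z$, and $\mathbb E|\bar z|^2=1$.

A scalar query reveals one linear functional of one $z_i$, and a gradient query reveals $n$ of them. Condition on the answers and on the algorithm's randomness. The $z_i$ remain independent Gaussians, with covariances $\frac Nn\Pi_i$ for orthogonal projections $\Pi_i$ of total rank at least $Nn/2$.

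Hence $X=\hat\theta-\bar z$ is conditionally Gaussian with $\mathbb E|X|^2\ge\frac12$. Every Gaussian vector satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By Paley–Zygmund, the error $|X|^2/2$ is at least $1/8$ with probability at least $1/12$. The instance is admissible unless $|\bar z|>5$, which has probability at most $1/25$. Since $\frac1{12}-\frac1{25}>\frac1{25}$, the claim follows by averaging. ∎

### 4.4 Discussion of results

By Theorem 10, a method with $o(Nn)$ scalar queries and small failure probability needs $\Omega(N)$ gradient queries. Theorem 5 attains this up to logarithmic factors, and Theorem 9 does so once $N$ exceeds a fixed polynomial in $n$.

If both kinds of query are charged equally, the gain over cutting planes is a factor $n^{1/4}$ for every $N\ge n$, and $\sqrt n$ for large $N$, up to logarithms. The gain over accelerated variance reduction then begins at $\kappa\approx Nn^{3/2}$ and $\kappa\approx Nn$, respectively. In gradient queries alone it begins at $\kappa\approx N$.

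These are bounds on access to the data, in exact arithmetic. The constants and the internal computations are large, and we make no claim about practical running time. We have not proved that the scalar counts are optimal.

## 5 Summary

We replaced the $O(J/j)$ guarantee for Carathéodory sampling by a method whose gradient work is that of polylogarithmically many passes, with no additional regularity of the losses. Its control statistic reads each data point about $n^{3/4}$ times on average, or about $\sqrt n$ times when reduced measures supply curved cuts. Two questions remain: whether the $\sqrt n$ bound holds without the additive polynomial term, and whether the factor $\Lambda^2$ can be lowered to $\Lambda$.
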